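# A Short Convergence Proof of the Inexact Proximal Alternating Directions Method for Monotone Structured Variational Inequalities

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We give a short, self-contained proof of the convergence theorem of Peng and Wu for the inexact proximal alternating directions method (In-PADM). After a shift of the predicted multiplier, both search directions are values of one monotone operator at one point, and one computation handles both correction strategies. We assume that the problem is monotone and solvable, that its operator has a closed graph, that the errors obey a relative bound, and that the proximal and penalty parameters lie in a fixed compact subset of $(0,\infty)$ at infinitely many iterations. Closedness and positive lower bounds on the parameters are used in the original proof but omitted from its statement. Examples show that the statement is false without them.**

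*Keywords: Structured variational inequalities; inexact proximal alternating directions method; descent directions; Fejér monotonicity; convergence*

## 1 Introduction

Our starting point is the separable convex program

$$\min\{\theta_1(x)+\theta_2(y)\ :\ Ax-y=0,\ x\in\mathcal X,\ y\in\mathcal Y\},\tag{1}$$

where $\mathcal X\subset R^n$ and $\mathcal Y\subset R^m$ are closed convex sets and $A\in R^{m\times n}$. The $\ell_1$-regularized least squares problem of compressed sensing is a typical instance.

Put $f=\partial\theta_1$, $g=\partial\theta_2$, $w=(x,y,\lambda)$ and $\mathcal W=\mathcal X\times\mathcal Y\times R^m$. The primal-dual optimality conditions of (1) form the structured variational inequality

$$w\in\mathcal W,\quad (w'-w)^TF(w)\ge0\quad\forall w'\in\mathcal W,\qquad F(w)=\begin{pmatrix}f(x)-A^T\lambda\\ g(y)+\lambda\\ Ax-y\end{pmatrix}.\tag{2}$$

We study (2) for general maps $f$ and $g$. They may be set-valued, in which case the inequality is required for some element of $F(w)$.

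Let $N_C(v)=\{p: p^T(v'-v)\le0\ \ \forall v'\in C\}$ be the normal cone of $C$ at $v\in C$, and let $N_C(v)=\emptyset$ for $v\notin C$. With

$$T=F+N_{\mathcal W},$$

Problem (2) reads $0\in T(w)$. Three assumptions are in force.

**Assumption A.** $f$ is monotone on $\mathcal X$ and $g$ is monotone on $\mathcal Y$.

**Assumption B.** Problem (2) has a nonempty solution set $\mathcal W^*$.

**Assumption C.** The graphs of $f+N_{\mathcal X}$ and $g+N_{\mathcal Y}$ are closed.

Assumption C holds for continuous maps. It also holds for subdifferentials of closed proper convex functions on $\mathcal X$ and $\mathcal Y$, extended by $+\infty$. Indeed, in that case $\partial\theta_1+N_{\mathcal X}=\partial\theta_1$, whose graph is closed by lower semicontinuity, and likewise for $\theta_2$. So both settings considered by Peng and Wu [9] are covered.

He, Liao and Qian [4] solved structured variational inequalities by an inexact alternating prediction followed by one of two corrections. Peng and Wu [9] showed that, for Problem (2), the second subproblem needs no proximal term. Their main result, [9, Theorem 4.1], says that the resulting method, In-PADM, converges to a solution. Its proof uses two lower estimates of a function $\varphi$, two descent inequalities, a contraction lemma for each correction, and a lower bound on the step-size.

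As printed, that theorem asks only that the parameters be nonnegative and bounded above, and in this literal form it is false (Section 5). Its proof needs positive lower bounds at (71) and after (78) of [9], and such bounds are imposed there later, in (84) and (93). It also needs closedness to pass from (81) to (82). We prove the theorem with these tacit hypotheses made explicit. We require the parameter bounds only along a subsequence, allow a larger error in the second subproblem, and let the correction vary between iterations.

The ideas we use have earlier sources.

- The shifted multiplier comes from the analyses of the alternating direction method by He and Yuan [6] and Monteiro and Svaiter [8]; see also [3, (11)].
- Projecting onto a half-space defined by a point of the graph of a monotone operator is the device of Solodov and Svaiter [10]. Bùi and Combettes [1] and Giselsson [2] give general versions.
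- Pairs of directions with a common step-size, and the estimate in Lemma 4.1, belong to the projection and contraction methods of He and his coauthors [4, 5, 7].

Our contribution is the shorter proof. We know of no published proof of the theorem other than [9]. The shortest alternative we can assemble from the literature would still need the two lemmas of Section 3. It would then invoke [1, Proposition 4.1], stated for maximal monotone operators, for the first correction, and a further contraction theorem such as those of [5] for the second. Here one chain of inequalities replaces both results. Nothing is needed beyond the Cauchy–Schwarz inequality, the characterization of a projection and the Bolzano–Weierstrass theorem.

Section 2 recalls the method, and Sections 3 and 4 contain the whole proof. Section 5 gives the counterexamples, and Section 6 concludes.

## 2 The method

Fix $\nu\in(0,1)$, $\gamma\in(0,2)$ and any $w^0\in R^{n+2m}$. We describe one iteration and suppress the index $k$, writing $w=w^k$, $w^+=w^{k+1}$, $r=r_k>0$, $\beta=\beta_k>0$, and so on.

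**The method (In-PADM [9])**

1). Find $\hat x\in\mathcal X$ and an error $\xi_x$ such that

$$(x'-\hat x)^T\big\{f(\hat x)-A^T[\lambda-\beta(A\hat x-y)]+r(\hat x-x)+\xi_x\big\}\ge0\quad\forall x'\in\mathcal X.\tag{3}$$

2). Find $\hat y\in\mathcal Y$ and an error $\xi_y$ such that

$$(y'-\hat y)^T\big\{g(\hat y)+\lambda-\beta(A\hat x-\hat y)+\xi_y\big\}\ge0\quad\forall y'\in\mathcal Y.\tag{4}$$

3). Put $\hat w=(\hat x,\hat y,\hat\lambda)$, where

$$\hat\lambda=\lambda-\beta(A\hat x-\hat y).\tag{5}$$

4). Take either of the corrections

$$\text{I).}\ \ w^+=w-\alpha d_1,\qquad\text{II).}\ \ w^+=P_{\mathcal W}(w-\alpha d_2).\tag{6}$$

Here $P_{\mathcal W}$ is the Euclidean projection, and

$$d_1=\begin{pmatrix}r(x-\hat x)-\xi_x\\ \beta(y-\hat y)-\xi_y\\ \frac1\beta(\lambda-\hat\lambda)\end{pmatrix},\qquad d_2=\begin{pmatrix}f(\hat x)-A^T\hat\lambda-\beta A^T(y-\hat y)\\ g(\hat y)+\hat\lambda+\beta(y-\hat y)\\ A\hat x-\hat y\end{pmatrix},\tag{7}$$

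$$\varphi=(\hat\lambda-\lambda)^T(y-\hat y)+(w-\hat w)^Td_1,\qquad \alpha=\gamma\,\frac{\varphi}{\|d_1\|^2}.\tag{8}$$

If $d_1=0$, the method stops. For set-valued maps, $f(\hat x)$ and $g(\hat y)$ in (7) denote the elements used in (3) and (4). The errors are subject to

$$\|\xi_x\|\le\nu r\|x-\hat x\|,\qquad\|\xi_y\|\le\frac{\nu\beta}{2}\|y-\hat y\|.\tag{9}$$

**Remark:** In [9] the second bound has $2\sqrt2$ in place of $2$, and $\gamma\in[1,2)$. Both choices are included here.

## 3 The two descent directions

The operator $T$ is the sum of $(f+N_{\mathcal X})\times(g+N_{\mathcal Y})\times\{0\}$ and the skew-symmetric linear map $w\mapsto(-A^T\lambda,\ \lambda,\ Ax-y)$. By Assumptions A and C, it is therefore monotone and has a closed graph.

We analyze the iteration at the following point $z\in\mathcal W$ instead of $\hat w$:

$$z=(\hat x,\hat y,\tilde\lambda),\qquad \tilde\lambda=\lambda-\beta(A\hat x-y)=\hat\lambda+\beta(y-\hat y).\tag{10}$$

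Write $u=(u_x,u_y,u_\lambda)=w-z$.

**Lemma 3.1** We have

$$d_2\in F(z),\qquad d_1-d_2\in N_{\mathcal W}(z),\qquad \varphi=u^Td_1.\tag{11}$$

In particular, both $d_1$ and $d_2$ belong to $T(z)$.

**Proof:** Substituting (10) into (7) gives

$$d_2=\big(f(\hat x)-A^T\tilde\lambda,\ g(\hat y)+\tilde\lambda,\ A\hat x-\hat y\big)\in F(z).$$

The first two blocks of $d_2-d_1$ are the vectors in braces in (3) and (4), and the third is zero by (5). Hence $d_1-d_2\in N_{\mathcal W}(z)$. Finally, $\hat w-z=(0,0,-\beta(y-\hat y))$, so the first term of $\varphi$ in (8) equals $(\hat w-z)^Td_1$. Thus $\varphi=(w-z)^Td_1$. ∎

**Lemma 3.2** Suppose that (9) holds, and let $\sigma\in(0,1]$ satisfy $r,\beta\in[\sigma,1/\sigma]$. Then

$$\varphi\ge\frac{(1-\nu)\sigma}{2}\|u\|^2,\qquad\|d_1\|\le\frac3\sigma\|u\|.\tag{12}$$

**Proof:** By (5) and (10), the third block of $d_1$ is $A\hat x-\hat y=u_\lambda/\beta+u_y$. Hence

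$$d_1=(ru_x,\ \beta u_y,\ u_\lambda/\beta)-(\xi_x,\xi_y,0)+(0,0,u_y).$$

Each of these three vectors has norm at most $\|u\|/\sigma$, which gives the second inequality. For the first, take the inner product with $u$, and use (9) and $u_\lambda^Tu_y\ge-\frac\beta2\|u_y\|^2-\frac1{2\beta}\|u_\lambda\|^2$:

$$\varphi\ge(1-\nu)r\|u_x\|^2+\frac{1-\nu}{2}\beta\|u_y\|^2+\frac1{2\beta}\|u_\lambda\|^2\ge\frac{(1-\nu)\sigma}{2}\|u\|^2.\qquad∎$$

Each single iteration admits some such $\sigma$, so $\alpha\ge0$ always. Moreover, if $d_1=0$, then $\varphi=0$, so $w=z$ and $0\in T(w)$. Thus the method can stop only at a solution.

## 4 Convergence of the method

**Lemma 4.1** Suppose that (9) holds and $d_1\neq0$. For either correction and every $w^*\in\mathcal W^*$,

$$\|w^+-w^*\|^2\le\|w-w^*\|^2-\gamma(2-\gamma)\frac{\varphi^2}{\|d_1\|^2}.\tag{13}$$

**Proof:** Both corrections have the form $w^+=P_C(w-\alpha q)$, with $(C,q)=(R^{n+2m},d_1)$ or $(C,q)=(\mathcal W,d_2)$. Put $s=w-w^+$. Then

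$$s^T(w^+-w^*)\ \ge\ \alpha q^T(w^+-w^*)\ \ge\ \alpha q^T(w^+-z)\ \ge\ \alpha d_1^T(w^+-z).$$

The first inequality is the characterization of $P_C$, tested at $w^*\in C$. The second is the monotonicity of $T$, since $q\in T(z)$ and $0\in T(w^*)$. The third is an equality for correction I. For correction II it holds because $w^+\in\mathcal W$ and $d_1-d_2\in N_{\mathcal W}(z)$.

Since $w^+-z=u-s$ and $u^Td_1=\varphi$, it follows that

$$\begin{aligned}\|w-w^*\|^2-\|w^+-w^*\|^2&=\|s\|^2+2s^T(w^+-w^*)\\&\ge\|s\|^2-2\alpha d_1^Ts+2\alpha\varphi\\&\ge2\alpha\varphi-\alpha^2\|d_1\|^2.\end{aligned}$$

Inserting $\alpha$ from (8) gives (13). ∎

**Theorem 4.1** Let Assumptions A–C hold. Let $\{w^k\}$ be generated by In-PADM, with either correction at each iteration and with errors satisfying (9). If the method stops, its last iterate solves (2). If it does not stop, and there is $\sigma\in(0,1]$ such that

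$$r_k,\beta_k\in[\sigma,1/\sigma]\quad\text{for infinitely many }k,\tag{14}$$

then $\{w^k\}$ converges to a solution of (2).

**Proof:** The first claim was shown at the end of Section 3. For the second, apply (13) with any $w^*\in\mathcal W^*$. It shows that $\{w^k\}$ is bounded and that $\varphi_k/\|d_1^k\|\to0$.

Among the indices in (14), choose a subsequence along which $w^k$ converges, say to $w^\infty$. Along it, (12) gives

$$\|u^k\|\le\frac{6}{(1-\nu)\sigma^2}\,\frac{\varphi_k}{\|d_1^k\|}\to0,\qquad\|d_1^k\|\le\frac3\sigma\|u^k\|\to0.$$

So $z^k=w^k-u^k\to w^\infty$ along this subsequence. Since $d_1^k\in T(z^k)$ and the graph of $T$ is closed, $0\in T(w^\infty)$.

We may now take $w^*=w^\infty$ in (13). The sequence $\|w^k-w^\infty\|$ is then nonincreasing and has a subsequence tending to zero. Hence $w^k\to w^\infty$. ∎

## 5 The hypotheses and two examples

Condition (14) holds whenever $\{r_k\}$ and $\{\beta_k\}$ are bounded above and bounded away from zero, which is the setting of the proof in [9]. The following examples show that neither lower bound, nor Assumption C, can simply be deleted. They play no part in the proof above.

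In both examples we take

$$\mathcal X=R^n,\quad \mathcal Y=R,\quad A=0,\quad g=0,\quad \xi_x=0,\quad \xi_y=0,\quad \gamma=1.$$

Then $d_1=d_2$ by Lemma 3.1, so the two corrections coincide.

**Example 5.1 (Vanishing parameters).** Let $n=1$, $f(x)=x$ and $w^0=(1,1,0)$. Assumptions A–C hold and $\mathcal W^*=\{0\}$. From $w=(x,y,0)$ with $xy\ne0$, one iteration gives

$$\hat x=\frac{rx}{1+r},\qquad\alpha=\frac{\hat x^2/r+\beta y^2}{\hat x^2+\beta^2y^2},\qquad w^+=\big(x-\alpha\hat x,\ (1-\alpha\beta)y,\ 0\big).$$

(a) Let $\beta=1$ and $0<r<1$. Then $\alpha>1$, so $y^+\ne0$. As $r\to0$, we have $\alpha\to1$ and $x^+\to x$. We can therefore choose $r_k\in(0,1)$ successively so that $|x^{k+1}-x^k|\le2^{-k-2}$. Then $x^k\ge1/2$ for all $k$.

(b) Let $r=1$. As $\beta\to0$, we have $\alpha\to1$, $x^+\to x/2\neq0$ and $y^+\to y$. We can therefore choose $\beta_k\in(0,1)$ successively so that $x^{k+1}\ne0$ and $|y^{k+1}-y^k|\le2^{-k-2}$. Then $y^k\ge1/2$ for all $k$.

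In both cases the parameters are positive and bounded above, yet the iterates stay away from the solution.

**Example 5.2 (A graph that is not closed).** Let $n=2$, and define

$$f(x_1,x_2)=\begin{cases}(1,x_2)&\text{if }x_1>0\text{ or }x=0,\\(0,x_2)&\text{otherwise.}\end{cases}$$

This map is monotone, being a selection of the subdifferential of $\max\{x_1,0\}+x_2^2/2$. The solutions of (2) are the points $((x_1,0),0,0)$ with $x_1<0$, so Assumptions A and B hold.

Take $r_k=\beta_k=1$ and $w^0=((0,1),0,0)$. Then $\hat x^k=x^k/2$, $\alpha_k=1$ and $w^k=((0,2^{-k}),0,0)$. The limit is the origin, which is not a solution because $f(0)\ne0$.

## 6 Conclusions

Under Assumptions A–C, the error bounds (9) and the parameter condition (14), the convergence of In-PADM follows from three short lemmas. The shift of the multiplier places both directions in $T(z)$ and turns $\varphi$ into the inner product $(w-z)^Td_1$. One estimate of $\varphi$ and one contraction argument then suffice, and no separate descent lemmas or lower bound on the step-size are needed.
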